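# A SHORT PROOF OF THE ALMOST SURE CONVERGENCE OF SAEM FOR THE MIXTURE PROBLEM

Claude

*Autonomous unpublished manuscript*

## UNE PREUVE COURTE DE LA CONVERGENCE PRESQUE SÛRE DE SAEM POUR LES MÉLANGES

**Abstract:** Celeux and Diebolt showed that their SAEM algorithm for mixtures converges almost surely (a.s.) to a local maximizer of the likelihood. We give a short, self-contained proof. The iterates converge for every possible sequence of drawings. Near an unstable fixed point, a comparison of two trajectories shows that, whatever the past, some block of drawings of a fixed length forces an exit. The only probabilistic estimate is a geometric bound. The proof applies to every sequence of weights $\gamma_n$ decreasing to zero. For the weights of the original theorem, it improves the rate from $O(\gamma_n^{1/2})$ to $O(\gamma_n)$.

**Keywords:** EM algorithm, mixture, stochastic algorithm, unstable fixed point.

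**Résumé :** Nous donnons une preuve courte du théorème de Celeux et Diebolt sur la convergence p.s. de SAEM vers un maximum local de la vraisemblance. Elle repose sur la comparaison de deux trajectoires, vaut pour toute suite de poids décroissant vers zéro et améliore la vitesse de convergence.

**Mots-clés :** algorithme EM, mélange, algorithme stochastique, point fixe instable.

## 1. Introduction

The EM algorithm of Dempster, Laird and Rubin [6] never decreases the likelihood, but it can converge to a saddle point. To prevent this, Celeux and Diebolt [4] averaged the EM update with a randomly imputed update whose weight $\gamma_n$ decreases to zero. They called the method SAEM. (The later algorithm of the same name, due to Delyon, Lavielle and Moulines [5], is a different one.) Theorem 1 of [4] states that, for mixtures from an exponential family, SAEM converges a.s. to a local maximizer of the likelihood.

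The original proof follows the iterates in and out of three families of shrinking neighbourhoods of the fixed points. Biscarat [1] extended the theorem to a wider class of algorithms. Its two halves also belong to general theories. Convergence of perturbed iterations with a Lyapunov function is treated by Fort and Moulines [7]. Avoidance of unstable points is treated by Pemantle [10] and Brandière and Duflo [3] for stochastic approximation and, closest to our setting, by Brandière [2] for iterated maps with vanishing noise. Recently, Qiu, Ma, Milzarek and Zhang [11] obtained avoidance results by freezing the noise, for starting points drawn from a density.

The purpose of this paper is to prove the theorem directly, using none of these results. We exploit the fact that a drawing has finitely many outcomes, each with probability bounded below. It then suffices to exhibit, after any past, one block of outcomes of fixed length which is incompatible with staying near an unstable point. We write down two blocks and show that at least one of them has this property.

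Several ingredients are borrowed. Proposition 1 is classical EM theory [6], [12], and Step 1 of the proof is a special case of Proposition 9 of [7]; both are proved in full below. Showing that one of two coupled trajectories must leave a saddle point is an idea used by Jin, Ge, Netrapalli, Kakade and Jordan [8] for perturbed gradient descent. Our function $V$ expresses the usual invariant cone of hyperbolic dynamics [9], and the geometric bound is the usual argument that a porous set is null. Our contribution is to apply the comparison to finite blocks of drawings, in Step 2.

Sections 2 and 3 describe EM and SAEM. The theorem is stated and proved in Section 4, and Section 5 compares the argument with the earlier ones. The Appendix, which the proof does not use, shows that the assumption on the drawings is nearly always automatic.

We now specify the model. A fixed sample $x_1,\dots,x_N$ is fitted by a mixture $\sum_{j=1}^K p_jh(x,a_j)$, with $K\ge2$ and

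$$h(x,a)=h_0(x)\exp\{\theta^Tb(x)-\Lambda(\theta)\},\qquad a=\nabla\Lambda(\theta). \tag{1.1}$$

Here $h_0(x_i)>0$, and $\theta$ ranges over an open convex subset of $\mathbf R^s$ on which $\Lambda$ is smooth with positive definite Hessian. Thus $\theta\mapsto a$ is a diffeomorphism onto an open set $\mathcal A$. We index the densities by the mean parameter $a$, which is the one updated by the formulas of [4] and [12]. As in Section 4 of [4], the densities are assumed to be defined for all $a$ in the convex hull $B$ of $b(x_1),\dots,b(x_N)$, that is, $B\subset\mathcal A$.

The parameter $\phi=(p_1,\dots,p_{K-1},a_1,\dots,a_K)$ lies in the open subset $\Theta$ of $\mathbf E=\mathbf R^{K-1+sK}$ defined by $a_j\in\mathcal A$ and $p_j>0$ for $j=1,\dots,K$, where $p_K=1-\sum_{j<K}p_j$. The log-likelihood is

$$L(\phi)=\sum_{i=1}^N\log\sum_{j=1}^Kp_jh(x_i,a_j). \tag{1.2}$$

## 2. The EM algorithm

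One EM iteration sends $\phi$ to the point $T(\phi)=(p^+,a^+)$ obtained as follows.

**E step:** Form the posterior probabilities

$$t_{ij}(\phi)=\frac{p_jh(x_i,a_j)}{\sum_lp_lh(x_i,a_l)}>0. \tag{2.1}$$

**M step:** Set

$$p_j^+=\frac1N\sum_it_{ij}(\phi),\qquad a_j^+=\frac{\sum_it_{ij}(\phi)\,b(x_i)}{\sum_it_{ij}(\phi)}. \tag{2.2}$$

Both $L:\Theta\to\mathbf R$ and $T:\Theta\to\Theta$ are smooth.

## 3. The SAEM algorithm

Fix a threshold $c(N)>0$. A labelling $z\in\{1,\dots,K\}^N$ of the sample is *admissible* if each label occurs at least $Nc(N)$ times. Let $Z_0$ be the set of admissible labellings, assumed non-empty. For $z\in Z_0$, let $M(z)$ be the complete-data estimate: its coordinate $p_j$ is the frequency of the label $j$, and its coordinate $a_j$ is the average of the $b(x_i)$ with $z_i=j$.

Let $1=\gamma_0\ge\gamma_1\ge\cdots$ be positive numbers tending to zero. Starting from $\phi^0\in\Theta$, SAEM repeats three steps.

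**E step:** Form the $t_{ij}(\phi^n)$.

**S step:** Give each $x_i$, independently, the label $j$ with probability $t_{ij}(\phi^n)$. If the resulting labelling is admissible, call it $z^n$. Otherwise, draw $z^n$ from a fixed distribution on $Z_0$.

**M step:** Set

$$\phi^{n+1}=(1-\gamma_n)\,T(\phi^n)+\gamma_nM(z^n). \tag{3.1}$$

As in [4], we work in the compact convex set

$$G=\{\phi:\ c'\le p_j\le1-c'\text{ and }a_j\in B\text{ for }j=1,\dots,K\}\subset\Theta,$$

where $0<c'\le c(N)$. The particular value of $c'$ chosen in [4] plays no role. The set $G$ contains every $M(z)$. By continuity and compactness, there is $\delta>0$ such that, whenever $\phi^n\in G$,

$$P(z^n=z\mid z^0,\dots,z^{n-1})\ \ge\ \prod_{i=1}^Nt_{iz_i}(\phi^n)\ \ge\ \delta\qquad\text{for all }z\in Z_0. \tag{3.2}$$

## 4. The a.s. convergence of SAEM

We begin with the two properties of EM that will be needed.

**PROPOSITION 1.** *(i) If $T(\phi)\ne\phi$, then $L(T(\phi))>L(\phi)$.*

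*(ii) Let $T(\phi^*)=\phi^*$ and $J=DT(\phi^*)$. Then $\nabla L(\phi^*)=0$, and there is a symmetric positive definite matrix $A$ such that*

$$D^2L(\phi^*)=A(J-I). \tag{4.1}$$

*Moreover, $J$ is self-adjoint for the inner product $u^TAv$, and its eigenvalues are nonnegative.*

**Proof of Proposition 1.** For $\psi=(p',a')\in\Theta$, with natural parameters $\theta'_j$, put

$$Q(\psi;\phi)=\sum_{i,j}t_{ij}(\phi)\log\{p'_jh(x_i,a'_j)\}=N\sum_jp_j^+\{\log p'_j+\theta_j'^{\,T}a_j^+-\Lambda(\theta'_j)\}+\text{const}.$$

In the coordinates $(p',\theta')$, this function has a negative definite Hessian, and its gradient vanishes at $\psi=T(\phi)$. So $T(\phi)$ is its unique maximizer. This maximum is nondegenerate, a property which does not depend on the coordinates.

By Jensen's inequality, the function

$$\psi\mapsto L(\psi)-Q(\psi;\phi)=-\sum_{i,j}t_{ij}(\phi)\log t_{ij}(\psi) \tag{4.2}$$

is minimal at $\psi=\phi$. Hence $L(T(\phi))-L(\phi)\ge Q(T(\phi);\phi)-Q(\phi;\phi)$, which gives (i).

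Writing $\nabla_1$ for the gradient in $\psi$, the first-order conditions at these two extrema are

$$\nabla_1Q(T(\phi);\phi)=0,\qquad\nabla L(\phi)=\nabla_1Q(\phi;\phi).$$

In particular, $\nabla L(\phi^*)=0$. Let $-A$ and $R$ be the derivatives of $\nabla_1Q$ with respect to $\psi$ and $\phi$ at $(\phi^*;\phi^*)$. The matrix $A$ is positive definite by nondegeneracy. Differentiating the two identities gives $AJ=R$ and $D^2L(\phi^*)=-A+R$, whence (4.1). Finally, $AJ=D^2L(\phi^*)+A$ is the Hessian of (4.2) at its minimum, so it is symmetric and positive semidefinite. This is the last assertion. ∎

Our assumptions are the following.

**(A1)** The set $F$ of fixed points of $T$ in $G$ is finite.

**(A2)** $D^2L$ is nonsingular at each point of $F$.

**(A3)** $T(G)\subset G$.

**(A4)** No affine hyperplane of $\mathbf E$ contains all the points $M(z)$, $z\in Z_0$.

**THEOREM 1.** *Assume (A1)–(A4). For every starting point $\phi^0\in\Theta$, the SAEM sequence converges a.s. to a strict local maximizer $\phi^\infty$ of $L$. If moreover $\gamma_{n+1}/\gamma_n\to1$, then $\phi^n-\phi^\infty=O(\gamma_n)$ a.s.*

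**Remarks**

(i) The assumptions (H1)–(H5) of [4] imply ours. Indeed, (A1) and (A2) are (H1) and (H2). Assumption (H3), the existence of a stable fixed point, is not needed. Assumption (H4) asks that $G$ contain a neighbourhood of $T(G)$, and so implies (A3). Assumption (H5) asks that, for $\phi\in G$, each open half-space bounded by a hyperplane through $T(\phi)$ contain one of the points $M(z)$ that the algorithm can produce. (This is the sense given to it in Remark (iii) and Lemma A.2 of [4].) If all these points lay in one hyperplane, the parallel hyperplane through $T(\phi)$ would violate (H5). Hence (A4) holds.

(ii) In [4], the weights satisfy $\gamma_n\sim cn^{-\mu}$ with $0<\mu<1$, or $\gamma_n\sim c(\log n)^{-\nu}$ with $\nu>0$. In both cases $\gamma_{n+1}/\gamma_n\to1$. The theorem above therefore contains Theorem 1 of [4], together with the rate $O(\gamma_n^{1/2})$ given there in (5.78).

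**Proof of Theorem 1.** Fix $\phi^0$. By a *path* we mean an arbitrary sequence $(z^n)_{n\ge0}$ in $Z_0$, together with the iterates $\phi^n$ that it defines through (3.1). On every path $\phi^1=M(z^0)\in G$. By (A3) and convexity, $\phi^n\in G$ for all $n\ge1$. Consequently,

$$\phi^{n+1}-T(\phi^n)\to0. \tag{4.3}$$

Step 1 shows that every path converges, Step 2 rules out the unstable limits, and Step 3 concludes.

**Step 1.** *Every path converges to a point of $F$.*

**Proof of Step 1.** We first show that the bounded sequence $L(\phi^n)$ converges. If it does not, choose $\ell$ strictly between its lower and upper limits and outside the finite set $L(F)$. Then $L(\phi^n)\ge\ell>L(\phi^{n+1})$ for infinitely many $n$. Along a subsequence of these $n$, we have $\phi^n\to\psi\in G$ and, by (4.3), $\phi^{n+1}\to T(\psi)$. Thus $L(\psi)\ge\ell\ge L(T(\psi))$. Proposition 1(i) forces $\psi\in F$ and $L(\psi)=\ell$, a contradiction.

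By (4.3) again, every cluster point $\psi$ of the path now satisfies $L(T(\psi))=L(\psi)$, and so belongs to $F$. Therefore $\operatorname{dist}(\phi^n,F)\to0$. This gives $T(\phi^n)-\phi^n\to0$, hence $\phi^{n+1}-\phi^n\to0$. A sequence which approaches a finite set with increments tending to zero converges to one of its points.

**Step 2.** *If $\phi^*\in F$ and $J=DT(\phi^*)$ has an eigenvalue larger than $1$, then $P(\phi^n\to\phi^*)=0$.*

**Proof of Step 2.** We proceed in three points, of which the first two are deterministic.

**Point 1: an inequality for two paths.** Put $|u|=(u^TAu)^{1/2}$, with $A$ as in Proposition 1. Write $u=u_++u_-$, where $u_+$ is the component along the eigenspaces of $J$ with eigenvalues larger than $1$, and $u_-$ the component along those with eigenvalues in $[0,1]$. Since $J$ is self-adjoint, there is $\varepsilon>0$ such that

$$|Ju_+|\ge(1+2\varepsilon)|u_+|,\qquad|Ju_-|\le|u_-|.$$

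By (A4), there are $y,y'\in Z_0$ such that $e=M(y)-M(y')$ has $e_+\ne0$. Define

$$V(u)=|u_+|-\kappa|u_-|,\qquad\|u\|=|u_+|+\kappa|u_-|,$$

with $\kappa>0$ so small that $V(e)>0$. Then $\|\cdot\|$ is a norm, and for all $u,w\in\mathbf E$,

$$V(Ju+w)\ \ge\ (1+2\varepsilon)|u_+|-\kappa|u_-|-\|w\|\ =\ (1+\varepsilon)V(u)+\varepsilon\|u\|-\|w\|. \tag{4.4}$$

Choose a ball $W\subset\Theta$ centred at $\phi^*$ and an integer $r_0\ge1$ such that, in the associated operator norm,

$$\|(1-\gamma_m)DT(\phi)-J\|\le\varepsilon\qquad\text{for }\phi\in W,\ m\ge r_0.$$

Consider two paths $(z^m,\phi^m)$ and $(\tilde z^m,\tilde\phi^m)$, and put $u_m=\phi^m-\tilde\phi^m$. If $m\ge r_0$ and $\phi^m,\tilde\phi^m\in W$, then (3.1) and the mean value inequality give

$$\|u_{m+1}-Ju_m\|\le\varepsilon\|u_m\|+\gamma_m\|M(z^m)-M(\tilde z^m)\|.$$

Inserting this in (4.4), we obtain

$$V(u_{m+1})\ \ge\ (1+\varepsilon)V(u_m)-\gamma_m\|M(z^m)-M(\tilde z^m)\|. \tag{4.5}$$

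**Point 2: a forbidden block.** Let $C$ be the diameter of $G$ for $\|\cdot\|$, and fix $k\ge1$ with

$$(1+\varepsilon)^{k-1}V(e)>C/\varepsilon.$$

Fix $r\ge r_0$, and call a path *trapped* if $\phi^m\in W$ for all $m\ge r$. We prove the following statement.

*For any $n\ge r$ and any $z^0,\dots,z^{n-1}\in Z_0$, at least one of the two words of length $n+k$*

$$(z^0,\dots,z^{n-1},\,y,\,y,\dots,y),\qquad(z^0,\dots,z^{n-1},\,y',\,y,\dots,y)$$

*is not the beginning of any trapped path.*

Suppose that each word begins a trapped path, and let $u_m$ be the difference of these two paths. They coincide at time $n$, so $u_{n+1}=\gamma_ne$. Their next $k-1$ drawings agree, so (4.5) gives

$$V(u_{n+k})\ \ge\ (1+\varepsilon)^{k-1}\gamma_nV(e)\ >\ C\gamma_n/\varepsilon.$$

For $m\ge n+k$, whatever the drawings, the term subtracted in (4.5) is at most $C\gamma_m\le C\gamma_n$. Hence

$$V(u_{m+1})-C\gamma_n/\varepsilon\ \ge\ (1+\varepsilon)\{V(u_m)-C\gamma_n/\varepsilon\}.$$

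It follows that $V(u_m)\to\infty$, which contradicts $V(u_m)\le\|u_m\|\le C$.

**Point 3: the probability of being trapped.** Let $\Omega_n$ be the event that the first $n$ drawings of SAEM form the beginning of some trapped path. It depends only on $z^0,\dots,z^{n-1}$, and $\Omega_{n+1}\subset\Omega_n$. Let $n\ge r$. Given the first $n$ drawings, Point 2 provides a block of $k$ further drawings which excludes $\Omega_{n+k}$. By (3.2), this block has conditional probability at least $\delta^k$. Thus

$$P(\Omega_{n+k})\le(1-\delta^k)\,P(\Omega_n).$$

So $P(\Omega_n)\to0$, and the SAEM path is trapped with probability zero. A path converging to $\phi^*$ is trapped for some $r\ge r_0$. A countable union over $r$ completes Step 2.

**Step 3.** By Steps 1 and 2 and (A1), the sequence converges a.s. to a point $\phi^\infty\in F$ at which all eigenvalues of $J=DT(\phi^\infty)$ lie in $[0,1]$. By (A2) and (4.1), none of them equals $1$. In the norm $|u|=(u^TAu)^{1/2}$ attached to $\phi^\infty$, we therefore have $|J|<1$, and

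$$u^TD^2L(\phi^\infty)u=u^TAJu-|u|^2<0\qquad\text{for }u\ne0.$$

Since $\nabla L(\phi^\infty)=0$, the limit is a strict local maximizer of $L$.

Suppose finally that $\gamma_{n+1}/\gamma_n\to1$. Take $|J|<\sigma<\sigma'<1$, and let $\Delta$ be the diameter of $G$ for $|\cdot|$. For large $n$ we have $|T(\phi^n)-\phi^\infty|\le\sigma|\phi^n-\phi^\infty|$. By (3.1), the ratios $\rho_n=|\phi^n-\phi^\infty|/\gamma_n$ eventually satisfy

$$\rho_{n+1}\le\frac{\gamma_n}{\gamma_{n+1}}(\sigma\rho_n+\Delta)\le\sigma'\rho_n+2\Delta.$$

They are therefore bounded, and Theorem 1 is proved. ∎

## 5. Conclusion

Three changes account for the simplification of the proof in [4].

First, convergence is established before stability is discussed. The shrinking neighbourhoods, their entrance and exit times, and the quantitative estimates on $L$ (Lemmas 1–3 of [4]) are then unnecessary.

Second, we compare two paths with each other. Following a single unstable coordinate $q_n$ of $\phi^n-\phi^*$, as in (5.41) of [4], produces a Taylor remainder which must be weighed against $\gamma_n$. That remainder is written there as $O(q_n^2)$, but it involves the other coordinates as well, and these need their own bound. The difference of our two paths starts exactly at $\gamma_ne$, wherever the paths are in $W$. Thus $\gamma_n$ cancels in the choice of $k$, and no condition on its decay is required.

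Third, the lower bound (3.2) replaces the weak continuity argument and the conditional Borel–Cantelli lemma in the Appendix of [4].

A proof based on general results such as those of [2] and [7] must include the proof of an avoidance theorem for general noise. Here that part reduces to (4.5) and the two points which follow it, and uses no martingale or invariant manifold. We have made a detailed comparison only with [4], as we did not have the full texts of [1] and [2].

## APPENDIX

Assumption (H5) is justified only heuristically in [4]. Its replacement (A4) can be checked directly. Let $m_0=\lceil Nc(N)\rceil$ be the smallest class size allowed.

**Proposition A.1.** *If $B$ has non-empty interior and $N>Km_0$, then (A4) holds.*

The first condition follows from (H4) of [4]. The second fails only when the threshold forces all classes to have exactly the same size. Outside this case, (H5) can therefore be deleted from the original theorem.

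**Proof of Proposition A.1.** Suppose that the linear form $\sum_{j<K}\alpha_jp_j+\sum_j\beta_j^Ta_j$ is constant on $M(Z_0)$. We show that it is zero. Put $m_1=N-(K-1)m_0>m_0$.

Given $j\ne l$ and $i\ne i'$, take a labelling with $z_i=j$ and $z_{i'}=l$, in which class $j$ has $m_1$ members and every other class has $m_0$. Exchanging the labels of $x_i$ and $x_{i'}$ preserves the class sizes, and so

$$(\beta_j/m_1-\beta_l/m_0)^T\{b(x_{i'})-b(x_i)\}=0.$$

The differences $b(x_{i'})-b(x_i)$ span $\mathbf R^s$, hence $m_0\beta_j=m_1\beta_l$. By symmetry, $m_0\beta_l=m_1\beta_j$. Since $m_1>m_0>0$, all the $\beta_j$ vanish.

Now compare a labelling whose class of size $m_1$ is $j<K$ with one whose class of size $m_1$ is $K$. This gives $\alpha_j(m_1-m_0)/N=0$, so all the $\alpha_j$ vanish too. ∎
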